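\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Radius of a Homoscedastic Prediction Ball Is as Hard to Estimate as Its Center in Dimension Two and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the statistical value of homoscedasticity for prediction balls in metric spaces. In the sense of Lugosi and Matabuena, a regression model is homoscedastic if the distance from the response to its conditional Fr\'echet mean is independent of the predictor. The oracle radius is then a single number, and one expects to estimate it much faster than the regression function. We prove that this fails on every Riemannian manifold of dimension at least two, including the Euclidean plane. If the conditional densities are bounded and the Fr\'echet mean is a $\beta$-H\"older function of $p$ predictors, the minimax rate for the radius is $n^{-\beta/(2\beta+p)}$ up to logarithmic factors, for all $\beta$ and $p$. Split conformal prediction attains this rate. The same rate is the detection limit for tests of homoscedasticity, even against a difference between two known groups. The real line is different: there we estimate the radius polynomially faster than the center, and at a nearly parametric rate when $\beta\ge(1+\sqrt2)p$.
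\end{abstract}

\section{Introduction}

\subsection{Motivation and goal}

A simple prediction region for a random object is a ball around its conditional Fr\'echet mean. Lugosi and Matabuena \cite{LM} base a general framework on such balls. Its organizing idea is a notion of homoscedasticity that needs no linear structure: the law of the distance from the response to the center does not depend on the predictor. Under this condition they choose one global radius by split conformal prediction. Otherwise they estimate a local radius from nearest neighbors.

Their error bound in the homoscedastic case is the sum of a center term and a radius term. They note that errors in the center propagate to the radius. They also argue that the radius, as a single scalar quantile, escapes the dimension of the predictor. This is clear when the center is known or parametric.

Classical regression suggests that much of the advantage should survive when the center is nonparametric. With scalar responses, independent errors and enough smoothness, both the error variance and the error distribution can be estimated at rate $n^{-1/2}$, although the regression function cannot \cite{AVK,MSW,WBCL}.

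We ask whether metric homoscedasticity brings the same benefit, and how precisely data can decide whether it holds. The answers depend on whether the response space is a line.

\subsection{Notation and problem definition}\label{sec:def}

Let $\mathcal Y$ be a complete connected smooth Riemannian manifold of dimension $D$, with distance $d$ and closed balls $\Ball(y,r)$. Fix $o\in\mathcal Y$ and $r_0>0$ with the following properties: $\Ball(o,3r_0)$ is strongly convex, $d^2$ is smooth on it, and there the Hessian of $d^2(y,\cdot)$ is at least the identity for every $y$ in the ball. Every small $r_0$ qualifies, and in $\R^D$ every $r_0$ does.

For a law supported in $\Ball(o,r_0)$, the function $v\mapsto\E d^2(Y,v)$ is larger outside $\Ball(o,2r_0)$ than at $o$. Hence the Fr\'echet mean is its unique critical point in $\Ball(o,3r_0)$.

We observe $n$ independent copies of $(X,Y)\in[0,1]^p\times\mathcal Y$. Put
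\[
m(x)=\operatorname*{argmin}_{v\in\mathcal Y}\E\big(d^2(Y,v)\mid X=x\big),\qquad
G(r,x)=\P\big(d(Y,m(x))\le r\mid X=x\big).
\]

\begin{definition}[\cite{LM}]
The distribution of $(X,Y)$ is \emph{homoscedastic} if $G(r,x)=\phi(r)$ for some function $\phi$ and all $r,x$.
\end{definition}

The definition constrains only the length of the residual. Its direction may depend on $x$.

\begin{assumption}\label{ass}
For given $\beta>0$ and $L\ge1$:
\begin{enumerate}
\item $X$ has a density with values in $[1/L,L]$.
\item Given $X=x$, the response lies in $\Ball(o,r_0)$ and has a density bounded by $L$ with respect to volume.
\item $\exp_o^{-1}\circ\, m$ belongs to the H\"older ball $\mathcal H(\beta,L)$. That is, its derivatives up to order $k=\lceil\beta\rceil-1$ are bounded by $L$, and those of order $k$ are $(\beta-k)$-H\"older with constant $L$.
\end{enumerate}
\end{assumption}

Let $\Pcal$ be the class of these distributions and $\Pcal_0$ its homoscedastic members. The second condition makes $G(\cdot,x)$ uniformly Lipschitz, as the error bounds of \cite{LM} require. As in that paper, no smoothness of the noise density is assumed.

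Fix $\alpha\in(0,1)$. In $\Pcal_0$ the oracle region is $C^\alpha(x)=\Ball(m(x),q_{1-\alpha})$, where $q_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\phi$.

\begin{definition}
The error of an estimated region $\widetilde C$ is $\varepsilon(\widetilde C)=\P\big(Y\in\widetilde C(X)\triangle C^\alpha(X)\mid\text{data}\big)$, as in \cite{LM}. The error of an estimated radius $\widetilde q$ is $|\phi(\widetilde q)-(1-\alpha)|$. This is the error of the ball with radius $\widetilde q$ and the true center.
\end{definition}

For testing, we measure heteroscedasticity between two known groups, defined by the first coordinate $X^{(1)}$ of the predictor:
\[
\Delta(P)=\sup_r\Big|\P\big(d(Y,m(X))\le r\mid X^{(1)}\le\tfrac12\big)-\P\big(d(Y,m(X))\le r\mid X^{(1)}>\tfrac12\big)\Big|.
\]
Throughout,
\[
\nu=\frac{\beta}{2\beta+p},\qquad \ell=\log n,
\]
so that $n^{-\nu}$ is the usual rate for estimating $m$ \cite{Stone}. Constants $c,C>0$ depend only on $\mathcal Y,o,r_0,\alpha,\beta,p,L$. All statements concern sufficiently large $n$.

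\subsection{Contributions}

\begin{enumerate}
\item In dimension $D\ge2$, \emph{every} prescribed pattern of changes in the radius, of size $n^{-\nu}$ up to logarithms, can be made statistically invisible (Theorem \ref{thm:main}). This has three consequences, each sharp up to logarithms (Corollary \ref{cor}).
\begin{enumerate}
\item The minimax rate for the homoscedastic radius is $n^{-\nu}$. It is never parametric, and it depends on $p$ exactly as the rate for the center does.
\item The conformal algorithm of \cite{LM}, with a least squares center, is minimax optimal for both the radius and the region.
\item The smallest two-group heteroscedasticity that can be detected is of order $n^{-\nu}$.
\end{enumerate}
\item The condition $D\ge2$ is necessary. On the line, the radius can be estimated with exponent $\min\{1/2,\ \nu+\nu^2/2\}$, which always exceeds $\nu$ (Theorem \ref{thm:line}).
\end{enumerate}

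\subsection{General view of existing results}

Conformal methods for random objects are developed in \cite{LM,ZM,QYY}, with coverage guarantees and convergence results. Minimax lower bounds for Euclidean prediction regions are given by Lei and Wasserman \cite{LW} and Ohn \cite{Ohn}. Their targets vary with $x$, so nonparametric rates are to be expected. We know of no earlier minimax theory for metric homoscedasticity.

The closest work concerns noise functionals in scalar regression. A constant variance can be estimated polynomially faster than the mean \cite{WBCL,SGWH}; see \cite{AL,DMRW} for recent results under random design. Tests of constant variance show a similar gain \cite{KK}. Root-$n$ estimators of the error distribution are constructed in \cite{AVK,MSW}. In our problem there is no polynomial gain once $D\ge2$.

The proof uses several known ideas. Lepski, Nemirovski and Spokoiny \cite{LNS} used priors with matching moments to show that a nonsmooth functional can be nearly as hard to estimate as the whole function. Signals that share their low-order correlations drive the lower bounds for multi-reference alignment \cite{BNR}. We compare likelihoods by Barvinok's interpolation method \cite{Barv}, with Dobrushin's induction for the absence of zeros \cite{Dob}. The waves we use are the Herglotz functions of scattering theory \cite{CK}. The qualitative flexibility of level sets of solutions of elliptic equations is known from \cite{EPS}.

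The difficulty specific to our problem is that homoscedasticity must hold exactly, at every $x$ and every radius, while the center moves smoothly. The double spiral construction and the quantitative interpolation in Lemma \ref{lem:wave} resolve it.

\section{Mathematical models}

\subsection{The conformal algorithm}

We first record the benchmark. Split the sample into two halves. On the first, let $\widetilde m$ minimize $\sum_i d^2(Y_i,g(X_i))$ over a smallest $n^{-\nu}$-net, in uniform distance, of the regression functions allowed by Assumption \ref{ass}. On the second, of size $n_2$, let $\widetilde q$ be the $\lceil(1-\alpha)(n_2+1)\rceil$-th smallest value of $d(Y_i,\widetilde m(X_i))$. The region $\widetilde C(x)=\Ball(\widetilde m(x),\widetilde q)$ is that of Algorithm 1 in \cite{LM}.

\begin{proposition}\label{prop:up}
For $P\in\Pcal$, let $\overline G(r)=\E G(r,X)$. Then $\E|\overline G(\widetilde q)-(1-\alpha)|\le Cn^{-\nu}$. If $P\in\Pcal_0$, then also $\E\,\varepsilon(\widetilde C)\le Cn^{-\nu}$.
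\end{proposition}

\begin{proof}
See Appendix \ref{app:up}.
\end{proof}

The first bound is routine and does not use homoscedasticity. The question is whether that assumption lets us improve on it.

\subsection{Responses of dimension at least two}

For a prior $\Pi$ on $\Pcal$, write $P_\Pi=\int P^{\otimes n}\,d\Pi(P)$ for the law of the sample.

\begin{theorem}\label{thm:main}
Let $D\ge2$, $p\ge1$ and $\beta>0$, and let $L$ be sufficiently large. There are a smooth distribution function $F$, a point $q$ with $F(q)=1-\alpha$ and $F'(q)>0$, and functions $H_n$ with
\[
H_n(q)\ge n^{-\nu}(\log n)^{-C},\qquad |H_n'|\le F'/2,
\]
such that the following holds. For every Borel function $u:[0,1]^p\to[-1,1]$ there are finitely supported priors $\Pi_0,\Pi_1$ on $\Pcal$, with $X$ uniform, for which
\begin{enumerate}
\item $G(r,x)=F(r)$ for all $r,x$, under every distribution charged by $\Pi_0$;
\item $G(r,x)=F(r)+u(x)H_n(r)$ for all $r,x$, under every distribution charged by $\Pi_1$;
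\item $\mathrm{TV}(P_{\Pi_0},P_{\Pi_1})\to0$ as $n\to\infty$, uniformly in $u$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

When $u$ is a nonzero constant, both priors are homoscedastic but their radii differ. When $u$ varies, a heteroscedastic model is disguised as a homoscedastic one.

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{thm:main}, there is a constant $C$ such that, with $\gamma_n=n^{-\nu}(\log n)^{-C}$:
\begin{enumerate}
\item[(a)] $\displaystyle\gamma_n\le\inf_{\widetilde q}\sup_{P\in\Pcal_0}\E|\phi(\widetilde q)-(1-\alpha)|\le Cn^{-\nu}$. The lower bound also holds for $\E|\widetilde q-q_{1-\alpha}|$.
\item[(b)] $\displaystyle\gamma_n\le\inf_{\widetilde C}\sup_{P\in\Pcal_0}\E\,\varepsilon(\widetilde C)\le Cn^{-\nu}$, where $\widetilde C$ may have any shape.
\item[(c)] Consider testing $\Pcal_0$ against $\{P\in\Pcal:\Delta(P)\ge\eta_n\}$. The minimax sum of the two error probabilities tends to one if $\eta_n\le\gamma_n$, and to zero if $n^\nu\eta_n\to\infty$.
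\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

\begin{example}
The results apply to $\R^D$, spheres and hyperbolic spaces of dimension at least two. They also apply to positive definite matrices of size at least two with the affine-invariant metric.
\end{example}

\begin{example}
The $2$-Wasserstein space over an interval is isometric to a convex subset of a Hilbert space. So is the set of weighted graph Laplacians on three or more nodes with the Frobenius metric. Each contains a flat disc, on which Fr\'echet means are ordinary means. The planar lower bounds therefore hold in both spaces.
\end{example}

\begin{remark}
The mechanism is as follows. Add to a smooth noise density a ripple of wavelength $a$, made of concentric shells around $o$, whose amplitude $\kappa(\omega)$ depends on the direction $\omega$. Seen from a center at $a\xi$, the ripple changes the distribution function of the distance by a multiple of
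\[
a\int\kappa(\omega)e^{i\ip{\xi}{\omega}}\,d\omega .
\]
As a function of $\xi$, this solves the Helmholtz equation. Homoscedasticity confines the center to one of its level sets, and the radius records which one. The ripple does not move with the center, so it does not help to locate it.

We place two such levels on the two arms of a double spiral, each arm being the negative of the other. A random center that wanders along one arm has almost no odd moments. The data therefore cannot tell it from its negative.
\end{remark}

\begin{remark}
No fixed amount of noise smoothness removes the dependence on $p$. In Appendix \ref{app:priors}, take $u\equiv a^s$. The conditional densities then have bounded $C^s$ norm in $y$, and the proof of (a) gives the lower bound $n^{-(1+s)\nu}$ up to logarithms.
\end{remark}

\subsection{Real-valued responses}\label{sec:line}

Let $\mathcal Y=\R$ and $o=0$. A continuous real function with mean zero vanishes somewhere, whereas a planar one can circle the origin. So a fitted center with the correct mean is nearly exact on some unknown part of the predictor space. If its residuals look homoscedastic, their law everywhere must resemble the true one.

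We use this argument for the fine scales of $\phi$ and undersmoothing for the coarse scales. Put
\[
\delta=(\ell/n)^\nu,\qquad t=\max\{\delta^{1+\nu/2},\sqrt{\ell/n}\},\qquad B=\delta(\delta/t)^{1+p/\beta},\qquad h=1/\lceil t^{-1/\beta}\rceil .
\]
Let $s_r$ be the convolution of $\mathbb I_{[-r,r]}$ with a fixed smooth even density, rescaled to have support in $[-B,B]$. Let $j_r=\mathbb I_{[-r,r]}-s_r$. Here $r$ ranges over the grid $n^{-1}\mathbb Z\cap[0,2r_0+1]$, and polynomials have degree at most $\lceil\beta\rceil-1$.

Let $\mathcal S$ consist of the sets $\{x\in A:|P(x)|\le1\}$ of volume at least $c_0h^pt/\delta$, where $A\subset[0,1]^p$ is an axis-parallel cube of side $h$ and $P$ is a polynomial. Write $J_S(g,r)$ for the average of $j_r(Y_i-g(X_i))$ over the first-half observations with $X_i\in S$.

\begin{algo}\label{alg:line}
\hfill
\begin{enumerate}
\item On the first half, compute piecewise polynomial least squares fits $\check m$ and $\overline m$, on the grids of side $1/\lceil\delta^{-1/\beta}\rceil$ and $h$ respectively.
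\item Select $g\in\mathcal H(\beta,L)$ such that, for all $S,S'\in\mathcal S$ and all $r$,
\[
\|g-\check m\|_\infty\le C_1\delta,\qquad\Big|\int(g-\overline m)\,dx\Big|\le C_2t,\qquad|J_S(g,r)-J_{S'}(g,r)|\le C_2t .
\]
If there is none, return $0$.
\item Fix a cube $S_0\in\mathcal S$. Let $\widetilde\phi(r)$ be $J_{S_0}(g,r)$ plus the second-half average of $s_r(Y_i-\overline m(X_i))$. Return a grid point $\widetilde q$ minimizing $|\widetilde\phi(r)-(1-\alpha)|$.
\end{enumerate}
\end{algo}

The selection is made measurable by restricting $g$, $A$ and $P$ to countable dense sets.

\begin{theorem}\label{thm:line}
Let $\mathcal Y=\R$. For suitable constants $c_0,C_1,C_2$, Algorithm \ref{alg:line} satisfies
\[
\sup_{P\in\Pcal_0}\E|\phi(\widetilde q)-(1-\alpha)|\le C\Big(\frac{\log n}{n}\Big)^{\min\{1/2,\ \nu+\nu^2/2\}} .
\]
The exponent equals $1/2$ when $\beta\ge(1+\sqrt2)p$.
\end{theorem}

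\begin{proof}
See Appendix \ref{app:line}.
\end{proof}

\section{Discussion}

Metric homoscedasticity makes a global radius the right target. From dimension two on, it does not make that target easier to estimate by any power of $n$. The assumption also cannot be tested at a resolution much finer than the error of the center. Finite-sample marginal coverage is unaffected by these results, which concern the distance to the oracle.

Three questions remain. We have not determined the power of the logarithm, and ours is large. We do not claim that the exponent in Theorem \ref{thm:line} is optimal when it is below $1/2$. Finally, we use one Riemannian distance for both the center and the ball. The framework of \cite{LM} also allows a second metric, such as the supremum norm, whose balls lead to a different family of waves.

\appendix

\section{Proof of Proposition \ref{prop:up}}\label{app:up}

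Let $\lambda_g=d^2(Y,g(X))-d^2(Y,m(X))$. Then $|\lambda_g|\le Cd(g(X),m(X))$. The Hessian bounds give $\E\lambda_g\asymp\E d^2(g(X),m(X))$. By the entropy bound for H\"older balls, the net has log-cardinality at most $Cn^{\nu p/\beta}=Cn^{1-2\nu}$.

By Bernstein's inequality, with probability at least $1-e^{-s}$, every $g$ in the net has an empirical mean of $\lambda_g$ within $\frac12\E\lambda_g+C(n^{-2\nu}+s/n)$ of $\E\lambda_g$. Comparing $\widetilde m$ with the net point closest to $m$ gives $\E d^2(\widetilde m(X),m(X))\le Cn^{-2\nu}$.

Since $G(\cdot,x)$ is Lipschitz,
\begin{equation}\label{eq:lip}
\big|\P\big(d(Y,\widetilde m(x))\le r\mid X=x,\widetilde m\big)-G(r,x)\big|\le Cd(\widetilde m(x),m(x)).
\end{equation}
Given $\widetilde m$, the scores have a continuous distribution function. Its value at $\widetilde q$ is a uniform order statistic, whose expected distance from $1-\alpha$ is at most $Cn^{-1/2}$. With \eqref{eq:lip}, this proves the first bound.

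Under homoscedasticity, the conditional probability of $\widetilde C(x)\triangle C^\alpha(x)$ is at most $|\phi(\widetilde q)-(1-\alpha)|+Cd(\widetilde m(x),m(x))$. This proves the second. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Identify $\mathbb C$ with $\R^2$ and with the first two coordinates of $\R^D$. In this appendix,
\[
h=1/\lceil n^{1/(2\beta+p)}\rceil,\qquad K=\lceil3\ell\rceil,\qquad\sigma=K^{-7},\qquad b=2^p .
\]
Divide $[0,1]^p$ into $h^{-p}\le n$ cubes of side $h$, called cells.

\subsection{A random field on a spiral}

Let $\chi\ge0$ be smooth and supported in $(-1,1)^p$, with $\sum_{k\in\mathbb Z^p}\chi(\cdot-k)=1$. Put $\chi_k(x)=\chi(x/h-k)$. For $k\in\{0,\dots,1/h\}^p$, let the variables $T_k$ be independent, each equal to $K^{-1}$ times a sum of $K^8$ independent random signs. Define
\[
T(x)=\sum_kT_k\chi_k(x),\qquad\Gamma(t)=e^{(\sigma+i)t},\qquad Z(x)=\Gamma(T(x)).
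\]
On a cell, $Z$ depends only on the $b$ variables at its corners. Since $|T|\le1/\sigma$, we have $1/3\le|Z|\le3$. Derivatives of $Z$ of order $j\le\lceil\beta\rceil$ are bounded by $C(K^7/h)^j$, so
\begin{equation}\label{eq:holder}
Z\in\mathcal H\big(\beta,\,C(K^7/h)^\beta\big).
\end{equation}
For $|t|,|t'|\le1/\sigma$,
\begin{equation}\label{eq:sep}
c\sigma|t-t'|\le|\Gamma(t)-\Gamma(t')|\le C|t-t'|,\qquad|\Gamma(t)+\Gamma(t')|\ge c\sigma .
\end{equation}
The first lower bound follows by comparing moduli. For the second, compare moduli if $|t-t'|\ge1$ and arguments otherwise.

\begin{lemma}\label{lem:odd}
Let $k\le K$ be odd, let $x_1,\dots,x_k\in[0,1]^p$, and let each $W_j$ be $Z(x_j)$ or its conjugate. Then $|\E\, W_1\cdots W_k|\le e^{-cK^4}$.
\end{lemma}

\begin{proof}
For a node $v$, put $A_v=\sigma K^{-1}\sum_j\chi_v(x_j)$ and $B_v=K^{-1}\sum_j\pm\chi_v(x_j)$, with minus signs for conjugated factors. Then $0\le A_v\le1$ and $|B_v|\le1$. The expectation equals $\prod_v\cosh(A_v+iB_v)^{K^8}$.

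We have $|\cosh(A+iB)|^2=\cosh^2A-\sin^2B$, and
\[
\prod_v(\cosh A_v)^{K^8}\le\exp\Big(K^8\sum_vA_v\Big)=e^k .
\]
The number $K\sum_vB_v$ is an odd integer, and at most $bK$ of the $B_v$ are nonzero. So $|B_v|\ge1/(bK^2)$ for some $v$. That node contributes an extra factor of at most $(1-cK^{-4})^{K^8/2}$.
\end{proof}

\subsection{A wave that separates the two arms}

Put $Q=K^{9b}$, $R_j=Q^{10^{j+1}}$ for $0\le j\le b+1$, and $R=R_{b+1}$. All of these are at most $\ell^C$. Let $d\omega$ be the uniform probability measure on $\mathbb S^{D-1}$.

\begin{lemma}\label{lem:wave}
There are smooth functions $\kappa_x:\mathbb S^{D-1}\to\mathbb C$, Borel in $x$, with $\|\kappa_x\|_{C^k}\le\ell^{C(k)}$ for each fixed $k$, such that
\[
\Psi_x(z)=\int\kappa_x(\omega)e^{iR\ip z\omega}\,d\omega
\]
satisfies $|\Psi_x(Z(x))-1|\le n^{-2}$ and $|\Psi_x(-Z(x))|\le n^{-2}$ for every $x$ and every realization of $Z$.
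\end{lemma}

\begin{proof}
Fix $x$ and $\lambda\in[1/2,1]$. Consider the planar points $\pm\lambda R\,\Gamma(t)$, where $t$ is a possible value of $T(x)$. There are at most $2(K^8+1)^b\le Q$ of them. Write $\omega_\vartheta=(\cos\vartheta,\sin\vartheta)$.

In Steps 1--3 we find $\kappa$ with $\|\kappa\|_{L^2(d\vartheta/2\pi)}\le R$ such that the function
\[
\xi\mapsto\int_0^{2\pi}\kappa(\vartheta)e^{i\ip\xi{\omega_\vartheta}}\,\frac{d\vartheta}{2\pi}
\]
equals $1$ at the plus points and $0$ at the minus points, with error less than $n^{-3}$.

\medskip\noindent\emph{Step 1: the points form small, distant clusters.}
A difference of two values of $T(x)$ has the form $k\cdot v$, where $v\in\R^b$ is fixed and $k\in\mathbb Z^b$ has entries of size at most $2K^8$. Let $V_j$ be the span of those such $k$ for which $R|k\cdot v|\le R_j$. The $b+2$ spaces $V_j\subset\R^b$ are nested, so $V_j=V_{j+1}$ for some $j\le b$.

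Choose a basis of $V_j$ among its generators. By Cramer's rule, each generator of $V_{j+1}$ has coordinates of size at most $b!(2K^8)^b\le Q/b$ in this basis. Hence any two values $t,t'$ of $T(x)$ satisfy
\[
R|t-t'|\le QR_j\qquad\text{or}\qquad R|t-t'|>R_{j+1}=R_j^{10}.
\]
Since $2QR_j<R_{j+1}$, the first relation is an equivalence. It divides the points of each sign into clusters.

Put $N=Q^2R_j$, and pick a point $\xi_A$ in each cluster $A$. By \eqref{eq:sep}, clusters have diameter at most $N/20$, and distinct clusters are at distance at least $cR_j^{10}/Q$.

\medskip\noindent\emph{Step 2: a local solution for one cluster.}
For a plus cluster $A$, we construct a linear functional $\Lambda_A$ on periodic entire functions of $\vartheta$ such that
\begin{equation}\label{eq:local}
|\Lambda_A\Phi|\le2\sup_{|\operatorname{Im}\vartheta|\le2/N}|\Phi(\vartheta)|,\qquad
\big|\Lambda_Ae^{i\ip{\xi-\xi_A}{\omega_\vartheta}}-1\big|\le N^{-N}\quad(\xi\in A).
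\end{equation}
Let $\mathbf n=\omega_{\vartheta_A}$ be normal to the arm at $\xi_A$, and let $\boldsymbol\tau=\omega_{\vartheta_A+\pi/2}$. Near $\xi_A$, the arm is a rotated copy of $\Gamma$ near $\Gamma(0)$, magnified by $|\xi_A|\asymp R$. So it is a graph $\xi_A+s\boldsymbol\tau+y(s)\mathbf n$, where $y$ is analytic and bounded by $CR$ on the complex disc $|s|\le cR$, and $y(0)=y'(0)=0$. The cluster lies on the part with $|s|\le N$.

Use the submultiplicative norm $\|\sum a_ks^k\|=\sum|a_k|N^{2k}$. Then $\|y\|\le CN^4/R\le1/10$. On polynomials of degree at most $N$, the operator $\partial_s$ has norm at most $1/N$. Hence $M=(1+\partial_s^2)^{1/2}$, defined by its power series, has norm at most $2$. For such a polynomial $P$, set
\[
EP=\sum_{k\ge0}\frac{(iy)^k}{k!}M^kP,\qquad\text{so that}\qquad\|EP-P\|\le(e^{1/5}-1)\|P\|\le\tfrac12\|P\| .
\]
The map $E$ followed by truncation to degree $N$ is therefore invertible. Choose $P$ with $\|P\|\le2$ such that $EP-1$ has only terms of degree above $N$. These terms have total norm at most $1$, so $|EP(s)-1|\le N^{-N}$ for $|s|\le N$.

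Define
\[
\Lambda_A\Phi=P(-i\partial_t)\,\Phi(\vartheta_A+\arcsin t)\big|_{t=0}.
\]
Cauchy's estimate on $|t|=1/N$, together with $k!N^k\le N^{2k}$ for $k\le N$, gives the first part of \eqref{eq:local}. For any function $\mu$ analytic near $0$,
\[
P(-i\partial_t)\big[\mu(t)e^{ist}\big]\big|_{t=0}=\mu(-i\partial_s)P(s).
\]
Take $\mu(t)=\exp(iy\sqrt{1-t^2})$ with $y$ fixed, and then set $y=y(s)$. This gives $\Lambda_Ae^{i\ip{\xi-\xi_A}{\omega_\vartheta}}=EP(s)$, which proves the second part. For a minus cluster, put $\Lambda_A=0$.

\medskip\noindent\emph{Step 3: gluing.}
Consider the functions $e_{A,k}(\vartheta)=e^{i\ip{\xi_A}{\omega_\vartheta}}e^{ik\vartheta}$ for $|k|\le N$. For a fixed $A$ they are orthonormal. For $A\ne A'$, an inner product has the modulus of a Bessel function of integer order at $|\xi_A-\xi_{A'}|$. Uniformly in the order, this is at most $|\xi_A-\xi_{A'}|^{-1/3}$ \cite{Landau}.

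The off-diagonal row sums of the Gram matrix are thus at most $CQN(Q/R_j^{10})^{1/3}\le1/2$. Hence there is $\kappa$ with
\[
\int\kappa\, e_{A,k}\,\frac{d\vartheta}{2\pi}=\Lambda_Ae^{ik\vartheta}\quad\text{for all }A,k,\qquad
\|\kappa\|_2^2\le2\sum_{A,k}|\Lambda_Ae^{ik\vartheta}|^2\le CQN\le R^2 .
\]
Let $\xi\in A$, and expand $e^{i\ip{\xi-\xi_A}{\omega_\vartheta}}$ by the exponential series up to order $N$. The partial sum is a trigonometric polynomial of degree at most $N$. On it, $\Lambda_A$ agrees with integration against $\kappa e_{A,0}$. Since $|\xi-\xi_A|\le N/20$, the remainder is at most $e^{-N}$ for $|\operatorname{Im}\vartheta|\le1$. By \eqref{eq:local}, the total error is at most $(R+2)e^{-N}+N^{-N}<n^{-3}$.

\medskip\noindent\emph{Step 4: measurability, dimension and smoothness.}
The finitely many points move continuously with $(x,\lambda)$, and the error bound is strict. By compactness, $\kappa=\kappa_{x,\lambda}$ can be chosen to take finitely many values, each on a Borel set of $(x,\lambda)$.

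The first two coordinates of a uniform $\omega\in\mathbb S^{D-1}$ are $\lambda\omega_\vartheta$, with $\vartheta$ uniform and independent of $\lambda$. (If $D=2$, then $\lambda=1$.) So the function
\[
\omega\mapsto\kappa_{x,\lambda}(\vartheta)\,\mathbb I\{\lambda\ge1/2\}/\P(\lambda\ge1/2)
\]
solves the problem on $\mathbb S^{D-1}$ with error at most $n^{-3}$ and $L^2$ norm at most $CR$.

Let $\kappa_x$ be its orthogonal projection onto the polynomials of degree at most $60R$. By the exponential series again, projecting changes $\Psi_x$ by at most $CRe^{-60R}$ on $|z|\le3$. A spherical polynomial of degree at most $60R$ has $C^k$ norm at most $C(k)R^{k+D}$ times its $L^2$ norm, which completes the proof.
\end{proof}

\subsection{The sign of the field is invisible}

\begin{lemma}\label{lem:sign}
Fix an integer $J$. Suppose that for each $x$ and each $|z|\le3$,
\[
\overline p_x(y\mid z)=\overline p_x(y)\Big(1+\sum_{k=1}^Jv_k(x,y,z)\Big)
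\]
is a probability density in $y$, where $v_k$ is a real homogeneous polynomial of degree $k$ in $z\in\R^2$. Suppose also that $U=\sum_k3^k|v_k|$ satisfies, for all $x$ and $|z|\le3$,
\begin{equation}\label{eq:small}
U\le\ell^{-2},\qquad nh^p\int U^2\,\overline p_x(y)\,dy\le\ell^{-4}.
\end{equation}
Draw $Z$ once, and then draw $n$ independent pairs with $X$ uniform and $Y\sim\overline p_X(\cdot\mid\pm Z(X))$. Call the resulting laws $P_\pm$. Then $\mathrm{TV}(P_+,P_-)\to0$, uniformly over all such families.
\end{lemma}

\begin{proof}
For fixed data, a cell $A$ and $\lambda\in\mathbb C$, put
\[
W_A(\lambda)=\prod_{X_i\in A}\Big(1+\sum_k\lambda^kv_k(X_i,Y_i,Z(X_i))\Big),\qquad\mathcal L(\lambda)=\E_Z\prod_AW_A(\lambda).
\]
Here $\E_Z$ integrates over a copy of $Z$ independent of the data. The function $\mathcal L$ is a polynomial of degree at most $nJ$, with $\mathcal L(0)=1$ and $dP_-/dP_+=\mathcal L(-1)/\mathcal L(1)$. It suffices to show that this ratio tends to one in $P_+$-probability.

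\medskip\noindent\emph{Step 1: each cell carries little information.}
For $|\lambda|\le3$ we have $|W_A-1|\le e^{S_A}-1$, where
\[
S_A=\sum_k3^k\Big|\sum_{X_i\in A}v_k\Big|+\sum_{X_i\in A}U^2 .
\]
Fix $Z$, and fix the field that generated the data. The quantity $\ell^2S_A$ is the maximum, over $2^J$ choices of signs, of a sum of the independent terms
\[
\xi_i=\ell^2\Big(\sum_k\pm3^kv_k+U^2\Big)\mathbb I\{X_i\in A\}.
\]
By homogeneity, $\int v_k\,\overline p_x\,dy=0$. So \eqref{eq:small} and the Cauchy--Schwarz inequality give
\[
|\xi_i|\le2,\qquad\sum_i\E\xi_i\le3\ell^{-2},\qquad\sum_i\E\xi_i^2\le8 .
\]
Since $e^\xi\le1+\xi+2\xi^2$ for $|\xi|\le2$, it follows that $\E e^{\ell^2S_A}\le C$.

By Fubini's theorem and Markov's inequality, the event $\max_A\E_Ze^{\ell^2S_A}\le n^2$ has $P_+$-probability at least $1-C/n$. We work on this event from now on. For $|\lambda|\le3$, Jensen's inequality gives
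\[
\E_Z|W_A-1|^b\le\E_Ze^{bS_A}-1\le e^{2b/\ell}-1=:\eta^b,\qquad\eta\to0 .
\]

\medskip\noindent\emph{Step 2: $\mathcal L$ has no zero in $|\lambda|\le3$.}
Call two cells adjacent if they share a corner. For sets of cells, put
\[
w(S)=\E_Z\prod_{A\in S}(W_A-1),\qquad\Xi(V)=\E_Z\prod_{A\in V}W_A=\sum_{S\subset V}w(S).
\]
The cells fall into $b$ parity classes, and within each class the $W_A$ are independent. H\"older's inequality therefore gives $|w(S)|\le\eta^{|S|}$. Also, $w$ factorizes over connected components. Hence, for $A\in V$,
\[
\Xi(V)=\Xi(V\setminus\{A\})+\sum_{\substack{S\subset V\text{ connected}\\ A\in S}}w(S)\,\Xi(V\setminus S^+),
\]
where $S^+$ consists of $S$ and its adjacent cells, so that $|S^+|\le3^p|S|$.

We claim that $|\Xi(V)|\ge\frac12|\Xi(V\setminus\{A\})|>0$, and use induction on $|V|$. The induction hypothesis gives $|\Xi(V\setminus S^+)|\le2^{3^p|S|}|\Xi(V\setminus\{A\})|$. At most $C^k$ connected sets of size $k$ contain $A$. So the sum has modulus at most $|\Xi(V\setminus\{A\})|\sum_{k\ge1}(C\eta)^k$, which proves the claim. In particular, $\mathcal L(\lambda)\ne0$.

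\medskip\noindent\emph{Step 3: $\log\mathcal L$ is almost even.}
Write $\log\mathcal L(-\lambda)-\log\mathcal L(\lambda)=\sum_{k\ge1}c_k\lambda^k$. Factoring $\mathcal L$ over its roots and using Step 2 gives $|c_k|\le2nJ3^{-k}$. Hence $\sum_{k>K}|c_k|\to0$.

When $v_k$ is written in the monomials $z^j\overline z^{\,k-j}$, its coefficients are Fourier coefficients on $|z|=1$, so they have modulus at most one. By Lemma \ref{lem:odd}, each coefficient of $\mathcal L$ of odd order $k\le K$ has modulus at most $(2n)^Ke^{-cK^4}\le e^{-\ell^3}$. Let $\mathcal O$ be the sum of these odd terms.

Then $c_1,\dots,c_K$ are also the first Taylor coefficients of $\log(1-2\mathcal O/\mathcal L)$. On the disc $|\lambda|\le1/(nJ)$ we have $|\mathcal O|\le e^{-\ell^3}$, and Step 2 gives $|\mathcal L|\ge1/2$. Cauchy's estimate yields
\[
\sum_{k\le K}|c_k|\le CK(nJ)^Ke^{-\ell^3}\to0 .
\]
Thus $\mathcal L(-1)/\mathcal L(1)\to1$.
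\end{proof}

\subsection{The two priors}\label{app:priors}

\noindent\emph{The noise.}
Put $J=\lceil8/\nu\rceil$ and $k_0=\lceil4J/\nu\rceil$. Let $f=\psi^{k_0}$ be a probability density, where $\psi\ge0$ is smooth and is positive exactly on $(r_0/4,r_0/2)$. Let $F$ be its distribution function and $q$ its $(1-\alpha)$-quantile. Let $\zeta$ be smooth, compactly supported in $(r_0/4,r_0/2)$, and equal to one near $q$.

For constants $C_3,C_4$ to be chosen, set
\[
\theta=\ell^{-C_3},\qquad\rho=h^\beta\ell^{-C_4},\qquad a=\rho/R,\qquad g(r)=-ia^2\frac{d^2}{dr^2}\big(\zeta(r)e^{i(r-q)/a}\big).
\]
Then $g(r)=g_1(r)e^{i(r-q)/a}$, where $g_1$ and each of its derivatives are bounded uniformly in $n$. Also,
\begin{equation}\label{eq:g}
\int g(r)\,dr=\int rg(r)\,dr=0,\qquad\int_0^qg(r)\,dr=a .
\end{equation}
Define $H_n(r)=\theta\operatorname{Re}\int_0^rg$. Then $H_n(q)=\theta a\ge n^{-\nu}\ell^{-C}$ and $|H_n'|\le f/2$.

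Identify the tangent spaces near $o$ with $\R^D$ by a smooth orthonormal frame. Under $\Pi_1$ put $z=Z(x)$ and $\iota=1$. Under $\Pi_0$ put $z=-Z(x)$ and $\iota=0$. Given $X=x$, let
\[
Y=\exp_{v}(r\omega),\qquad v=\exp_o(\rho z),
\]
where $(r,\omega)$ has density
\begin{equation}\label{eq:dens}
f(r)+\theta u(x)\operatorname{Re}\Big[g(r)\big(\kappa_x(\omega)e^{iR\ip z\omega}+\iota-\Psi_x(z)\big)\Big]
\end{equation}
with respect to $dr\,d\omega$. Choose $C_3$ so that the second term is at most $f/2$ in modulus.

By \eqref{eq:g}, this is a probability density and $\E(r\omega\mid X=x)=0$. So $v$ is a critical point of the conditional Fr\'echet function, and $m(x)=v$. Integrating \eqref{eq:dens} over $\omega$ gives exactly
\[
G(r,x)=F(r)+\iota\,u(x)H_n(r).
\]
The response lies in $\Ball(o,r_0)$ and has a bounded density. By \eqref{eq:holder}, $\pm\rho Z\in\mathcal H(\beta,1)$ if $C_4$ is large. So both priors are supported on $\Pcal$ when $L$ is large, and assertions 1 and 2 hold.

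\medskip\noindent\emph{The ripple does not move with the center.}
By Lemma \ref{lem:wave}, deleting the term $\iota-\Psi_x(z)$ from \eqref{eq:dens} changes the law of the sample by at most $C/n$ in total variation. Both priors then use one family of densities $p_x(y\mid z)$, defined for all $|z|\le3$.

Put $w=\rho z$. Let $r=r(w,y)$ and $\omega=\omega(w,y)$ be the polar coordinates of $y$ about $\exp_o(w)$. Since $Rz=w/a$,
\[
p_x(y\mid z)=\mathcal J(w,y)\Big(f(r)+\theta u(x)\operatorname{Re}\big[g_1(r)\kappa_x(\omega)\,e^{i(r(0,y)-q)/a}\,e^{iS(w,y)/a}\big]\Big),
\]
where $\mathcal J$ is a positive Jacobian and
\[
S(w,y)=r(w,y)+\ip w{\omega(w,y)}-r(0,y).
\]
All these functions are smooth on the relevant region, where $r$ is bounded away from zero.

The first variation formula gives $\nabla_wr(0,y)=-\omega(0,y)$. So $S$ and $\nabla_wS$ vanish at $w=0$. The first $z$-derivatives of $S(\rho z,y)/a$ are therefore $O(R\rho)$, and those of order $k\ge2$ are $O(R\rho^{k-1})$. Every other factor has $k$-th derivatives of size at most $\ell^C\rho^k$. Hence, for $|z|\le3$,
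\begin{equation}\label{eq:der}
|\partial_z^kp_x(y\mid z)|\le\ell^C\rho^{\max\{1,k/2\}},\qquad1\le k\le J+1,
\end{equation}
where $C$ does not depend on $C_4$.

\medskip\noindent\emph{Conclusion.}
Let $\sum_{k=0}^Jp_{x,k}(y,z)$ be the Taylor polynomial of $p_x(y\mid z)$ at $z=0$, with $p_{x,k}$ homogeneous of degree $k$. By \eqref{eq:der} and $\rho\le n^{-\nu}$, the remainder is at most $n^{-3}$. The terms with $k\ge1$ integrate to zero in $y$.

Add $n^{-2}$ to this polynomial on $\Ball(o,r_0)$, and divide by $1+n^{-2}\operatorname{vol}\Ball(o,r_0)$. The result is a family $\overline p_x(y\mid z)$ of the form in Lemma \ref{lem:sign}. It is within $Cn^{-2}$ of $p_x(\cdot\mid z)$ in $L^1$, and on $\Ball(o,r_0)$ it satisfies $\overline p_x(y)\ge c\big(f(r(0,y))+n^{-2}\big)$.

Derivatives of $f$ of order at most $J$ are bounded by $C\psi^{k_0-J}\le Cf^{1-\nu/4}$. Also, $f\ge c$ on the support of $g_1$. So the computation behind \eqref{eq:der} gives
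\[
|p_{x,k}(y,z)|\le\ell^C\rho\,\overline p_x(y)^{1-\nu/4},\qquad1\le k\le J.
\]
Consequently $U\le\ell^C\rho\,n^{\nu/2}\le\ell^{-2}$ and $\int U^2\overline p_x\,dy\le\ell^C\rho^2$. Since $nh^{p+2\beta}\le1$, condition \eqref{eq:small} holds when $C_4$ is large. Lemma \ref{lem:sign} now gives assertion 3. \qed

\section{Proof of Corollary \ref{cor}}\label{app:cor}

The upper bounds in (a) and (b) are Proposition \ref{prop:up}. For the lower bounds, take $u\equiv1$. Both priors are then homoscedastic, with $\phi_0=F$ and $\phi_1=F+H_n$. Near $q$, the derivatives of both functions are bounded above and below. So their quantiles $q$ and $q'$ satisfy $q-q'\asymp H_n(q)$, and for every $r$,
\[
|\phi_0(r)-(1-\alpha)|+|\phi_1(r)-(1-\alpha)|\ge cH_n(q).
\]
Integrating this against the minimum of $P_{\Pi_0}$ and $P_{\Pi_1}$ proves (a). The same argument applies to $|r-q|+|r-q'|$.

For (b), take one distribution from each prior. By \eqref{eq:sep}, at every $x$ their centers are at distance at least $c\rho\sigma$, while $q-q'=O(a)=o(\rho\sigma)$. So the two oracle balls differ on a set of volume at least $c\rho\sigma$. This set lies in a fixed annulus on which all the conditional densities are at least $c$. Hence the errors of any region under the two distributions add up to at least $c\rho\sigma$, and we conclude as before.

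For (c), take $u=1$ on $\{x^{(1)}\le1/2\}$ and $u=-1$ elsewhere. Then $\Delta(P)\ge2H_n(q)$ under $\Pi_1$, which gives the first claim.

For the second claim, compute the Kolmogorov--Smirnov distance between the second-half scores $d(Y_i,\widetilde m(X_i))$ of the two groups. By \eqref{eq:lip} and the Dvoretzky--Kiefer--Wolfowitz inequality, it differs from $\Delta(P)$ by at most $Cn^{-\nu}$ in expectation. Reject when it exceeds $\eta_n/2$. \qed

\section{Proof of Theorem \ref{thm:line}}\label{app:line}

We use the notation of Section \ref{sec:line}, and write $\epsilon=Y-m(X)$. We have $\ell/n=\delta^{2+p/\beta}$ and $1\le\delta/t\le\delta^{-\nu/2}$. It follows that
\begin{equation}\label{eq:par}
t\le\delta\le B\le1,\qquad\frac{\ell}{nh^p}\asymp Bt,\qquad B^2\delta\le t^2 .
\end{equation}
Each event below has probability at least $1-C/n$. Since $s_r$ and $j_r$ are even, homoscedasticity implies that $J(r)=\E(j_r(\epsilon)\mid X=x)$ does not depend on $x$. Moreover, $\phi(r)=\E s_r(\epsilon)+J(r)$.

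\medskip\noindent\emph{Step 1: the smooth part.}
By Bernstein's inequality, every grid cube of side $h$ contains $\asymp nh^p$ observations, and its Gram matrix in rescaled monomials has eigenvalues $\asymp nh^p$. Therefore
\[
\overline m(x)-m(x)=\sum_iw_i(x)\epsilon_i+O(t).
\]
The weights depend only on the design, are bounded by $C/(nh^p)$, and vanish unless $X_i$ lies in the cube of $x$.

Hoeffding's inequality gives $\|\overline m-m\|_\infty\le C\sqrt{Bt}$, and in the same way $\|\check m-m\|_\infty\le C\delta$. It also gives
\begin{equation}\label{eq:lin}
\Big|\int v\,(\overline m-m)\,dx\Big|\le Ct+C\sqrt{\ell/n}\le Ct,
\end{equation}
simultaneously for any $Cn$ fixed functions $v$ bounded by $C$. We include $v=1$ among them.

The map $z\mapsto\E(s_r(\epsilon-z)\mid X=x)$ has first derivative bounded by $C$ and second derivative bounded by $C/B$. Expand it at $z=0$, substitute $z=\overline m(x)-m(x)$, and average over $X$. The linear term is $O(t)$ by \eqref{eq:lin}, and the remainder is $O(Bt/B)=O(t)$. By Hoeffding's inequality, the second-half average in Algorithm \ref{alg:line} is within $Ct$ of $\E s_r(\epsilon)$ at every grid point $r$.

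\medskip\noindent\emph{Step 2: the rough part, where the center is accurate.}
The sets $S\times I$, with $S\in\mathcal S$ and $I$ an interval, form a class of bounded VC dimension. Let $P$ be the law of $(X,\epsilon)$ and $P_n$ its first-half empirical version. The relative deviation inequality \cite[Theorem 5.1]{BBL} gives, uniformly over this class,
\[
|P_n(S\times I)-P(S\times I)|\le C\big(\sqrt{P(S\times I)\,\ell/n}+\ell/n\big).
\]
Here $P(S\times I)\le L|I|\,\P(X\in S)$. By \eqref{eq:par}, $\ell/(n\P(X\in S))\le CB\delta\le Ct^2/B$. So whenever $|I|=O(B)$, the empirical and true conditional probabilities of $\epsilon\in I$ given $X\in S$ differ by $O(t)$.

The function $j_r$ is an average of differences of indicators of intervals of length at most $B$. Hence $|J_S(m,r)-J(r)|\le Ct$. We also have
\[
|j_r(\epsilon-z)-j_r(\epsilon)|\le\mathbb I\big\{\big||\epsilon|-r\big|\le|z|\big\}+\frac{C|z|}B\,\mathbb I\big\{\big||\epsilon|-r\big|\le B+|z|\big\}.
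\]
Therefore, simultaneously for all $S\in\mathcal S$, all $r$ and all functions $g$,
\begin{equation}\label{eq:rough}
\sup_S|g-m|=O(t)\quad\Longrightarrow\quad|J_S(g,r)-J(r)|=O(t).
\end{equation}
In particular, every $g\in\mathcal H(\beta,L)$ within $t$ of $m$ passes the selection if $C_1$ and $C_2$ are large. We choose $C_1$ first, then $c_0$ as in Step 3, and then $C_2$.

\medskip\noindent\emph{Step 3: the selected center is accurate somewhere.}
Let $g$ be the selected function and $e=g-m$. Then $\|e\|_\infty\le C\delta$ and $|\int e\,dx|\le Ct$. The average of $e$ over a cube of side $h$ is continuous in the position of the cube. The averages over the grid cubes have mean $\int e\,dx$. By the intermediate value theorem, some cube $A$ has average $O(t)$.

Let $T$ be the Taylor polynomial of $e$ on $A$, minus its average over $A$. Then $|e-T|\le Ct$ and $|T|\le C\delta$ on $A$, and the second constant does not depend on $C_2$. We claim that $S=\{x\in A:|T(x)|\le t\}$ occupies a fraction at least $c_0t/\delta$ of $A$.

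Rescale $A$ to the unit cube. We may assume $T\ne0$. Since $T$ has mean zero and all norms on polynomials of bounded degree are equivalent, the sets $\{T>0\}$ and $\{T<0\}$ both have volume at least $c$, and $|\nabla T|\le C\delta$.

If $\operatorname{vol}S\ge c/2$, the claim holds. Otherwise $\{T>t\}$ and $\{T<-t\}$ both have volume at least $c/2$. The $L^1$ Poincar\'e inequality, applied to $T$ truncated at $\pm t$, then gives $t\le C\delta\operatorname{vol}S$. This proves the claim.

Thus $S\in\mathcal S$, and $|g-m|\le Ct$ on $S$. By \eqref{eq:rough} and the selection rule, $|J_{S_0}(g,r)-J(r)|\le Ct$. With Step 1, this gives $|\widetilde\phi-\phi|\le Ct$ on the grid. Since $\phi$ is Lipschitz and the grid has mesh $1/n$, we obtain $|\phi(\widetilde q)-(1-\alpha)|\le Ct$. The exceptional events add at most $C/n$ to the expectation. \qed

\end{document}
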